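# When Is Action Chunking Optimal? Exact Minimax Compounding Error in Behavioral Cloning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that predicts $n$ future actions can be run in open-loop chunks, one action at a time from a delayed observation, or in many other ways. For Lipschitz systems with horizon $H$ and prediction error $\epsilon$, Lazzati et al. (2026) bound the suboptimality of both chunk length $k$ and delay $k$ by $\mathcal O((k+1)^{H/k}\epsilon)$. We replace this bound with exact values and determine the best of all possible deployments. Under their hypothesis, the correct base for delay $k$ is $(1+o(1))k/\log k$ in place of $k+1$, and the longest delay is exactly minimax optimal. That hypothesis requires future behavior to be predictable from the current state. If the model instead fits the joint distribution of a possibly multimodal action chunk, action chunking is exactly minimax optimal. The lower bound here uses demonstrators built from a parity-check code. If the model fits only the per-step marginals, no deployment beats the Markovian policy. In all three cases the upper and lower bounds are equal for every horizon, chunk length and policy Lipschitz constant.

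## 1 Introduction

Robot policies trained by behavioral cloning usually predict a block of future actions, called an action chunk, and execute it without feedback [1, 2]. One explanation for the success of this practice is that it slows the compounding of errors.

Lazzati et al. [3] study this explanation for deterministic, 1-Lipschitz systems. Their main theorem (Theorem 2 there) gives the bound $\mathcal O((k+1)^{H/k}\epsilon)$ both for chunks of length $k$ and for a policy that predicts each action from the state $k$ steps earlier. They show that the bound is tight for chunking, and they suspect that it is loose for delays. This leaves open the true rate for delays, and whether some other use of the model does better than both.

We settle both questions. The answer depends on the sense in which the model fits the demonstrator:

1. **Pathwise fit.** Each prediction is close to the demonstrator's policy at the state that is later reached. This is the hypothesis of [3].
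2. **Joint fit.** The predicted chunk is close in law to the demonstrator's chunk, given the current state. This is what a generative chunk model is trained to achieve.
3. **Marginal fit.** Each predicted action separately is close in law to the demonstrator's action, given the current state.

For each notion we compute the minimax suboptimality over all ways of using the model, including those that know the dynamics. The table gives the results for 1-Lipschitz models. Here $\lambda_k>1$ solves $\lambda^k(\lambda-1)=1$.

| Fit | Optimal deployment | Growth in $H$ | Factor per step, $n=10$ |
|---|---|---|---|
| Pathwise | delay $n-1$ | $\lambda_{n-1}^H$ | 1.197 |
| Joint | chunks of length $n$ | $(n+1)^{H/n}$ | 1.271 |
| Marginal | Markovian | $2^H$ | 2 |

For comparison, the bound of [3] for the first row has factor $10^{1/9}\approx1.292$. We also find the exact worst case of every delay schedule, and the optimal schedule when accuracy varies along the chunk.

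**Organization.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 treats the three notions of fit in turn. Section 5 shows that using the wrong deployment can fail even with zero error, and Section 6 lists open questions. All proofs are in Appendix A.

## 2 Related Work

**Compounding error in behavioral cloning.** When error is measured by classification or log loss, it compounds at most polynomially [4, 5]. Maran et al. [6] give Wasserstein guarantees for single-step policies with continuous actions. Simchowitz et al. [7] prove exponential statistical lower bounds, for smooth Markovian learners in stable systems and for all learners in unstable ones. Our upper bounds use the standard Wasserstein perturbation argument [8, 9].

**Action chunking.** Zhang et al. [10] show that long enough chunks prevent exponential compounding when the dynamics are exponentially stable in open loop. Block et al. [11] analyze generative chunk policies for multimodal demonstrators, given stabilizing low-level controllers. We assume no contraction, and the measurements of Goyal [12] suggest that contraction is uncommon in manipulation benchmarks. Liu et al. [13] study the tradeoff between temporal consistency and reactivity.

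The closest work is [3]. We take from it the setting, the delayed and randomized-delay policies, and the error recursion for a fixed delay. The upper bound in Theorem 1 solves that recursion exactly. The lower bounds of [3] concern particular deployments, whereas ours hold for all of them. Our proofs also use Le Cam's two-point method, as does [7], along with path coupling [14] and an unseen-state argument in the style of [15].

## 3 Preliminaries

States and actions lie in Polish metric spaces $(\mathcal S,d_{\mathcal S})$ and $(\mathcal A,d_{\mathcal A})$. The initial state has law $P_0$, and $s_{t+1}=P(s_t,a_t)$. As in [3, Appendix D], $P$ is 1-Lipschitz in each argument and the reward $r:\mathcal S\to\mathbb R$ is 1-Lipschitz. The demonstrator draws $a_t\sim\pi_{\rm demo}(h_t)$, where $h_t$ is the history up to $s_t$. All random states and actions are assumed to have finite first moments. We write
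$$\mathcal J(\pi)=\mathbb E^\pi\sum_{t=0}^{H-1}r(s_t),\qquad \operatorname{Gap}(\pi)=\mathcal J(\pi_{\rm demo})-\mathcal J(\pi).$$

**Notions of fit.** A *predictor* $\hat\pi$ maps each state to a distribution on $\mathcal A^n$. Its marginals $\hat\pi^{(0)},\dots,\hat\pi^{(n-1)}$ are its *heads*. We give $\mathcal A^n$ the metric $\max_i d_{\mathcal A}(a_i,a_i')$. Lipschitz conditions on distributions refer to the Wasserstein distance $W_1$.

Fix $L,\epsilon>0$. Each condition below is required for all $0\le t<H$ and $0\le i<n$. Expectations and conditional laws are taken under the demonstrator, and $a_{t:t+n}=(a_t,\dots,a_{t+n-1})$.

- *Pathwise fit:* each head is $L$-Lipschitz and $\mathbb E\,W_1\big(\pi_{\rm demo}(h_{t+i}),\hat\pi^{(i)}(s_t)\big)\le\epsilon$.
- *Joint fit:* $\hat\pi$ is $L$-Lipschitz and $\mathbb E\,W_1\big(\operatorname{Law}(a_{t:t+n}\mid s_t),\hat\pi(s_t)\big)\le\epsilon$.
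- *Marginal fit:* each head is $L$-Lipschitz and $\mathbb E\,W_1\big(\operatorname{Law}(a_{t+i}\mid s_t),\hat\pi^{(i)}(s_t)\big)\le\epsilon$.

The hypothesis of [3] is pathwise fit with $L=1$, strengthened by placing a maximum over $i$ inside the expectation. Our pathwise lower bounds satisfy this stronger form.

**Policy notation.** For $1\le k\le n$, the policy $\mathrm{AC}(k)$ samples a chunk at times $0,k,2k,\dots$ and executes its first $k$ actions. The *Markovian* policy is $\mathrm{AC}(1)$.

A *delay schedule* draws independent delays $d_t\sim p_t$, with $0\le d_t\le\min(t,n-1)$, and plays a fresh sample from $\hat\pi^{(d_t)}(s_{t-d_t})$. The delayed policy $\pi^k_{\rm delay}$ uses $d_t=\min(t,k)$. The randomized delay ensemble uses $d_t=\min(t,U_t)$, with $U_t$ uniform on $\{0,\dots,n-1\}$.

**Minimax gap.** A *deployment rule* receives the spaces, $P$, $P_0$, $H$, $L$, $\epsilon$ and the entire predictor. It returns an arbitrary randomized, history-dependent policy. It is not given the demonstrator or the reward. We define
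$$\mathfrak R_{\rm path}=\inf_{\text{rules}}\ \sup_{\text{instances with pathwise fit}}\operatorname{Gap},$$
and likewise $\mathfrak R_{\rm joint}$ and $\mathfrak R_{\rm marg}$. Asymptotic notation in $H$ hides factors that do not depend on $H$ or $\epsilon$. We set $\binom mj=0$ whenever $m<j$.

## 4 Which Deployment Is Optimal?

### 4.1 Pathwise Fit: Delayed Policies

Let $\lambda_k>1$ be the solution of $\lambda^k(\lambda-1)=L$.

**Theorem 1.** *Under pathwise fit, for $0\le k<n$,*
$$\operatorname{Gap}(\pi^k_{\rm delay})\le G^{\rm del}_k:=\epsilon\sum_{j\ge1}L^{j-1}\binom{H-(j-1)k}{j+1}\le\frac{\epsilon}{L^2}\lambda_k^{H+2k}.$$
*The first inequality is attained, and $G^{\rm del}_k=\Theta(\lambda_k^H\epsilon)$. Moreover,*
$$\mathfrak R_{\rm path}=G^{\rm del}_{n-1}.$$

By Lemma 1 in the appendix, $\lambda_k<(1+Lk)^{1/k}$ for every $k\ge1$, and $\lambda_k^k\sim Lk/\log k$ as $k\to\infty$. Theorem 1 therefore improves the delayed bound of [3] by a factor exponential in $H$, for every $k\ge1$. It also shows that nothing further can be gained from their hypothesis.

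A footnote in [3, Appendix D] suggests that delay $k$ may behave like chunk length $2k$. This is too optimistic for large $k$, since $k/\log k\gg\sqrt{2k+1}$.

In the experiments of [3], validation error varies with the delay, and the authors ask how delays should be selected. The next theorem answers this in the worst case.

**Theorem 2.** *Assume pathwise fit, where head $i$ has its own constants $L_i,\epsilon_i>0$.*

*(a) The worst-case gap of a delay schedule is exactly $\sum_{t<H}\Delta_t$, where $\Delta_0=0$ and*
$$\Delta_{t+1}=\Delta_t+\sum_i p_t(i)\,(\epsilon_i+L_i\Delta_{t-i}).\tag{1}$$

*(b) The schedule that picks, at each $t$, a delay minimizing $\epsilon_i+L_i\Delta_{t-i}$ is minimax optimal among all deployment rules.*

*(c) With common constants $L,\epsilon$, the randomized delay ensemble has worst-case gap $\Theta(\nu_n^H\epsilon)$, where $\log\nu_n\sim\sqrt{L/n}$ as $n\to\infty$.*

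The same footnote asserts that randomizing the delays preserves the rate. Part (c) shows that independent uniform delays do not: the exponent grows from about $H\log(n)/n$ to about $H/\sqrt n$.

> **Takeaway 1.** When future actions are predictable, a delayed policy is optimal among all deployments.

### 4.2 Joint Fit: Action Chunking

Pathwise fit is restrictive. Suppose the demonstrator chooses at random to pass an obstacle on the left or the right. Its later actions depend on that choice, so even a perfect generative model has large pathwise error. The joint error of that model is zero.

**Theorem 3.** *Under joint fit, for $1\le k\le n$,*
$$\operatorname{Gap}(\mathrm{AC}(k))\le G^{\rm ch}_k:=\frac\epsilon L\sum_{t=0}^{H-1}\Big[(1+Lk)^{\lfloor t/k\rfloor}\big(1+L(t\bmod k)\big)-1\Big].$$
*Moreover,*
$$\mathfrak R_{\rm joint}=G^{\rm ch}_n=\Theta\big((1+Ln)^{H/n}\epsilon\big).$$
*For each $1<\theta<(1+Ln)^{1/n}$, a lower bound $\Omega(\theta^H\epsilon)$ holds with state and action dimensions independent of $H$.*

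For $n\ge2$ we have $\lambda_{n-1}<(1+Ln)^{1/n}$, so this problem is exponentially harder than the pathwise one. The lower bound covers temporal ensembling, conditioning on earlier chunks, and planning with the true dynamics.

No deterministic demonstrator can give this rate, including the one used in [3]. For such a demonstrator, if it is Markov, joint fit implies pathwise fit, and Theorem 1 does better. We instead use two random Markov demonstrators whose trajectories form two cosets of a linear code. From any pair of states, their next $n$ actions can be coupled closely. Nevertheless, the two cosets separate at the full chunking rate.

> **Takeaway 2.** When the model fits the joint law of a multimodal chunk, executing the whole chunk in open loop is optimal among all deployments.

### 4.3 Marginal Fit: Markovian Policies

It is natural to ask whether accurate, smooth marginals already give part of the benefit. In the worst case they give none.

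**Theorem 4.** *For every $n\ge1$,*
$$\mathfrak R_{\rm marg}=G^{\rm ch}_1=\frac{\epsilon}{L^2}\big[(1+L)^H-1-LH\big],$$
*and the Markovian policy attains this value.*

> **Takeaway 3.** Without predictability, the worst-case advantage of chunking comes entirely from the joint law of the chunk.

### 4.4 Bounded Rewards and Access to Demonstrations

The three minimax values equal $\sum_{t<H}\Delta_t$, where $\Delta_t$ solves (1) with common constants and with $d_t=\min(t,n-1)$, $d_t=t\bmod n$ and $d_t=0$, respectively.

**Proposition 5.** *The following hold for each notion of fit.*

*(a) If rewards are restricted to $[0,1]$, the minimax gap lies between $\sum_{t<H}\min(\frac12,\Delta_t)$ and $\sum_{t<H}\min(1,\Delta_t)$.*

*(b) For any fixed $N$, giving the rule $N$ independent demonstrations does not change the minimax expected gap.*

Part (b) holds $\epsilon$ fixed and lets the instance depend on $N$. It is not a statistical rate for a fixed policy class.

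## 5 Delays and Chunks Are Not Interchangeable

Each of the two deployments can fail under the hypothesis suited to the other.

**Proposition 6.** *Let $L=1$, $n\ge2$ and $H\ge n+2$.*

*(a) There is an instance with pathwise error zero in which $\mathrm{AC}(k)$ has gap $H-2$ for all $2\le k\le n$.*

*(b) There is an instance with joint error zero in which $\pi^k_{\rm delay}$ has gap $H-n-2$ for all $1\le k<n$.*

Part (a) shows that the chunking half of [3, Theorem 2] needs a qualification for stochastic predictors. It is valid if the predictor is deterministic or if each action is resampled, because chunking is then the schedule $d_t=t\bmod k$. Theorem 3 supplies a guarantee for jointly sampled chunks.

## 6 Conclusion

Delayed, chunked and Markovian policies are each exactly minimax optimal under one notion of fit. These are worst-case statements, and they do not rank the methods on any particular benchmark. Two questions remain.

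**Low dimension.** The construction for Theorem 3 uses high-dimensional $\ell_1$ spaces. We do not know whether chunking remains optimal in a fixed small dimension.

**Stochastic dynamics.** Our results assume deterministic transitions. With process noise the demonstrator reacts to disturbances within a chunk, and the optimal deployment may change.

## Appendix A. Proofs

We use two standard facts: $W_1$ is jointly convex, and optimal couplings can be chosen measurably in their marginals [16, Theorem 4.8 and Corollary 5.22]. Hats mark the learner's states and actions. With $\omega_t=W_1(\operatorname{Law}(s_t),\operatorname{Law}(\hat s_t))$, the Lipschitz condition on $r$ gives
$$\operatorname{Gap}\le\sum_{t<H}\omega_t.\tag{2}$$

### A.1 Upper Bound for Delay Schedules

**Proof of Theorem 2(a).** Start both trajectories at the same state. Given both pasts and $d_t=i$, draw $(a_t,\hat a_t)$ from an optimal coupling of $\pi_{\rm demo}(h_t)$ and $\hat\pi^{(i)}(\hat s_{t-i})$. Each trajectory then has its correct law.

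Put $\delta_t=\mathbb E\,d_{\mathcal S}(s_t,\hat s_t)$. The delay $d_t$ is independent of the past, so the triangle inequality through $\hat\pi^{(i)}(s_{t-i})$ gives
$$\delta_{t+1}\le\delta_t+\mathbb E\,d_{\mathcal A}(a_t,\hat a_t)\le\delta_t+\sum_i p_t(i)(\epsilon_i+L_i\delta_{t-i}).$$
By induction $\omega_t\le\delta_t\le\Delta_t$, and (2) gives the upper bound.

For equality, take $\mathcal S=\mathcal A=\mathbb R$, $P(s,a)=s+a$, $s_0=0$ and $r(s)=-|s|$. The demonstrator plays $0$, and head $i$ outputs $\epsilon_i+L_i|s|$. The learner's state stays nonnegative, and its mean satisfies (1). ∎

**Proof of the bounds on $\pi^k_{\rm delay}$ in Theorem 1, and of Theorem 2(c).** Set $\Delta_t=0$ for $t\le0$. For delay $k$, equation (1) reads $\Delta_{t+1}=\Delta_t+\epsilon+L\Delta_{t-k}$ for $t\ge0$. By Pascal's identity, its solution is
$$\Delta_t=\epsilon\sum_{j\ge1}L^{j-1}\binom{t-(j-1)k}{j}.$$
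Summing over $t<H$ gives $G^{\rm del}_k$, which is attained by Theorem 2(a). Lemma 1 gives the order of growth, and also
$$G^{\rm del}_k\le\frac\epsilon L\cdot\frac{\lambda_k^{H+k}}{\lambda_k-1}=\frac\epsilon{L^2}\lambda_k^{H+2k}.$$
Theorem 2(c) follows from Theorem 2(a) and Lemma 1 with uniform $p$. ∎

**Lemma 1.** *Let $p$ be a distribution on $\{0,\dots,k\}$, and let $\lambda>1$ solve $\lambda-1=L\sum_ip(i)\lambda^{-i}$.*

*(i) If $\Delta_t=0$ for $t\le0$ and $\Delta_{t+1}=\Delta_t+\epsilon+L\sum_ip(i)\Delta_{t-i}$ for $t\ge0$, then $\lambda^t\le1+L\Delta_t/\epsilon\le\lambda^{t+k}$ for $t\ge-k$.*

*(ii) For $k\ge1$ and $m\in\{k,k+1\}$, we have $\lambda_k^m<1+Lm$. Also $\lambda_k^k\sim Lk/\log k$.*

*(iii) The root $\nu_n$ for the uniform distribution on $\{0,\dots,n-1\}$ satisfies $\log\nu_n\sim\sqrt{L/n}$.*

*Proof.* The root exists and is unique, because the left side increases from zero to infinity while the right side is positive and nonincreasing.

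(i) All three sequences satisfy $y_{t+1}=y_t+L\sum_ip(i)y_{t-i}$ for $t\ge0$. The inequalities hold for $-k\le t\le0$, and the recursion preserves them.

(ii) We have $\lambda_k^m-1=L\sum_{i=0}^{m-1}\lambda_k^{i-k}<Lm$. In particular $\lambda_k\to1$. Hence $B=\lambda_k^k$ satisfies
$$B\log B=Lk\,\frac{\log\lambda_k}{\lambda_k-1}\sim Lk,$$
which gives $B\sim Lk/\log k$.

(iii) Monotonicity gives $\lambda_{n-1}\le\nu_n\le1+L$, so $\nu_n^{-n}\to0$ by (ii). Summing the geometric series gives
$$(\nu_n-1)^2=\frac Ln\,\nu_n(1-\nu_n^{-n}).$$
Thus $\nu_n\to1$, and then $\nu_n-1\sim\sqrt{L/n}$. ∎

### A.2 Upper Bound for Action Chunking

**Proof of the upper bounds in Theorems 3 and 4.** Let $t<H$ be a multiple of $k$. Couple $s_t$ and $\hat s_t$ optimally. Given this pair, couple $\operatorname{Law}(a_{t:t+n}\mid s_t)$ and $\hat\pi(\hat s_t)$ optimally. By joint fit, the expected distance between the two chunks is at most $\epsilon+L\omega_t$.

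Since $P$ is deterministic, $s_{t+j}$ is a function of $(s_t,a_{t:t+n})$ for $j\le k$. This holds whether or not the demonstrator is Markov. We therefore obtain a coupling of $s_{t+j}$ and $\hat s_{t+j}$, and $\omega_{t+j}\le\omega_t+j(\epsilon+L\omega_t)$. Equivalently,
$$\epsilon+L\omega_{t+j}\le(1+Lj)(\epsilon+L\omega_t),\qquad 0\le j\le k.$$
Iterating from $\omega_0=0$ and applying (2) gives $G^{\rm ch}_k$.

Under marginal fit, head $0$ alone is a predictor of length one with joint fit. Hence the Markovian policy has gap at most $G_1^{\rm ch}$. ∎

### A.3 Lower Bound under Pathwise Fit

The remaining constructions use *clocked environments*. A state is a pair $(x,t)$ with $t\in\{0,1,\dots\}$. Both $x$ and the actions are finite-dimensional real vectors with the $\ell_1$ norm. We set $s_0=(0,0)$ and
$$P((x,t),a)=(F(x,a),t+1),\qquad d_{\mathcal S}\big((x,t),(x',t')\big)=\|x-x'\|+M\,\mathbf 1\{t\ne t'\}.$$
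The map $F$ is 1-Lipschitz in each argument, and $F(x,a)=x+a$ unless stated otherwise.

Our predictors and demonstrators have bounded actions. For large $M$, their Lipschitz conditions therefore only need checking at equal clocks. We write $\operatorname{clip}(x,u)$ for the projection of $x\in\mathbb R$ onto $[-u,u]$.

**Proof of Theorem 2(b) and of the minimax identity in Theorem 1.** Let $\Delta_t$ solve (1) for the minimizing schedule. For $t<H$, put
$$u_t=\Delta_{t+1}-\Delta_t=\min_{0\le i\le\min(t,n-1)}(\epsilon_i+L_i\Delta_{t-i}),$$
and put $u_t=0$ for $t\ge H$.

Take $x$ scalar. One demonstrator plays $u_t$ at clock $t$, and the other plays $-u_t$. At $(x,t)$, head $i$ outputs $\operatorname{clip}(L_ix,u_{t+i})$, which is $L_i$-Lipschitz in $x$.

At time $t<H$ the demonstrators are at $x=\pm\Delta_t$. For either of them, the error of head $i$ is
$$\max(0,\,u_{t+i}-L_i\Delta_t)\le\epsilon_i,$$
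by the definition of $u_{t+i}$. So one predictor fits both, and Lemma 2 gives the lower bound $\sum_{t<H}\Delta_t$. This matches Theorem 2(a).

With common constants the longest available delay is a minimizer, since $\Delta_t$ is nondecreasing. Hence $\mathfrak R_{\rm path}=G^{\rm del}_{n-1}$. ∎

**Lemma 2.** *In a clocked environment, suppose that one predictor fits two demonstrators, indexed by $\sigma\in\{0,1\}$. Suppose that under demonstrator $\sigma$ the vector $x$ at time $t$ has finite support $C_t^\sigma$, and that $\operatorname{dist}(C_t^0,C_t^1)\ge2\Delta_t$ for $t<H$. Then, for $M$ large enough, every deployment rule has worst-case gap at least $\sum_{t<H}\Delta_t$.*

*Proof.* Give instance $\sigma$ the reward
$$r^\sigma(x,t)=-\operatorname{dist}\big(x,C^\sigma_{\min(t,H-1)}\big).$$
It is 1-Lipschitz once $M$ exceeds the diameter of the union of these finitely many supports. Demonstrator $\sigma$ earns zero, which is the largest possible return.

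The rule receives the same input in both instances, so it induces the same trajectory law. For all $x$ and all $t<H$, we have $-r^0(x,t)-r^1(x,t)\ge2\Delta_t$. The average of the two gaps is therefore at least $\sum_{t<H}\Delta_t$. ∎

### A.4 Lower Bound under Joint Fit

**The code.** Fix a length $T$ and a root weight $w_0>0$. We build a finite set of *cells*, each with a time and a weight $w(c)$.

Begin with a root $o$ of time $-1$ and weight $w_0$. For $u=0,\dots,T-1$ in turn, every cell $c$ of time less than $u$ starts a *track* $\tau=(c,u)$. The track consists of new cells
$$(\tau,v),\qquad u\le v<\min(u+n,T).$$
The cell $(\tau,v)$ has time $v$ and weight $Lw(c)$, and is called a *child* of $c$. Every cell other than the root has one parent and lies on one track.

Let $b$ assign a bit to each cell. Write $b[c,v]$ for the bit at time $v$ on the track containing $c$. If there is no such cell, set $b[c,v]=0$; in particular $b[o,v]=0$. Whenever $\operatorname{time}(c)<v<T$, impose the parity check
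$$\sum_{\substack{c'\text{ a child of }c\\ \operatorname{time}(c')=v}}b(c')=b(c)+b[c,v]\pmod 2.\tag{3}$$
We call this the check $(c,v)$, and say that it has time $v$.

The first cell of track $(c,v)$ occurs exactly once in the check $(c,v)$, and in no other check of time $v$. So, for arbitrary earlier bits, the checks of time $v$ can be satisfied by some choice of the bits of time $v$. To *sample layer $v$* means to choose uniformly among these solutions.

Give each non-root cell a coordinate vector $e_c$, and define
$$a_v(b)=\sum_{\operatorname{time}(c)=v}w(c)\,b(c)\,e_c,$$
with $a_v=0$ for $v\ge T$. Given arbitrary bits $b$ at times less than $t$, let $Q_t(b)$ be the law of $(a_t,\dots,a_{t+n-1})$ obtained by sampling the next layers in order.

**Proof of the minimax identity in Theorem 3.** Take $T=H$ and $w_0=2\epsilon/L$. Let $x$ have one coordinate for each non-root cell. For $\sigma\in\{0,1\}$, define a chunk distribution $K^\sigma(x,t)$ as follows:

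1. Set $b(o)=\sigma$.
2. For each other cell of time less than $t$, set $b(c)=\mathbf 1\{U_c<x_c/w(c)\}$, where the $U_c$ are independent and uniform on $(0,1)$.
3. Draw a chunk from $Q_t(b)$.

If the same $U_c$ are used for $x$ and $x'$, bit $c$ differs with probability at most $|x_c-x_c'|/w(c)$. By Lemma 3 and convexity,
$$W_1\big(K^\sigma(x,t),K^{\sigma'}(x',t)\big)\le L\|x-x'\|+Lw_0|\sigma-\sigma'|.\tag{4}$$

Demonstrator $\sigma$ is the Markov policy given by the first marginal of $K^\sigma$. Along its trajectories, $x_c=w(c)b(c)$ for every past cell, so step 2 recovers the past bits exactly. The demonstrator thus samples the layers in order with root bit $\sigma$, and its chunk law given $s_t$ is $K^\sigma(s_t)$.

Let $\hat\pi=\frac12(K^0+K^1)$. By (4) and convexity, $\hat\pi$ is $L$-Lipschitz and lies within $Lw_0/2=\epsilon$ of each $K^\sigma$ at every state. It has joint fit for both demonstrators.

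Take any run of demonstrator $0$ and any run of demonstrator $1$, and let $z$ be the sum of their bits modulo 2. Then $z$ satisfies every check, and $z(o)=1$. In the notation of Lemma 4, the distance between their states at time $t$ is $Y_t-w_0$. That lemma bounds it below by
$$\frac{2\epsilon}L\Big[(1+Ln)^{\lfloor t/n\rfloor}\big(1+L(t\bmod n)\big)-1\Big].$$
Lemma 2 now gives $\mathfrak R_{\rm joint}\ge G^{\rm ch}_n$, which matches Section A.2. ∎

**Lemma 3 (smoothness).** *For any two assignments $b,b'$ to the cells of time less than $t$, including the root,*
$$W_1\big(Q_t(b),Q_t(b')\big)\le L\sum_c w(c)\,|b(c)-b'(c)|.$$

*Proof.* The case $t\ge T$ is trivial. By the triangle inequality, we may assume that $b$ and $b'$ differ at a single cell $c$. Let $\tau=(c,t)$, and let $z$ be the indicator of the set consisting of $c$ and the cells of $\tau$.

We verify that $z$ satisfies every check of time $v$, for $t\le v<\min(t+n,T)$.

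- In the check $(c,v)$, the left side is $1$, from the cell $(\tau,v)$. The right side is $1+0$, because $c$ is the only cell of its own track with $z=1$.
- In a check $(c',v)$ with $c'$ on $\tau$, the left side is $0$ and the right side is $1+1=0$.
- In every other check of time $v$, all terms vanish.

The checks are linear. So at each of these layers, adding $z$ maps the solutions for a given past bijectively onto the solutions for that past plus $z$. It therefore preserves uniform sampling and couples $Q_t(b)$ with $Q_t(b')$. Under this coupling each action changes in at most one coordinate, by $Lw(c)$. ∎

**Lemma 4 (separation).** *Suppose $z$ satisfies all checks and $z(o)=1$. Let $Y_t=\sum_{\operatorname{time}(c)<t}w(c)z(c)$, where the sum includes the root. Then, for $0\le t\le T$,*
$$Y_t\ge(1+Ln)^{\lfloor t/n\rfloor}\big(1+L(t\bmod n)\big)\,w_0.$$

*Proof.* Call a cell *lit* if its bit is $1$. Call $(c,v)$ a *mismatch* if $\operatorname{time}(c)<v<T$ and $z(c)\ne z[c,v]$. By (3), a mismatch forces $c$ to have a lit child at time $v$. Distinct cells have distinct children, so
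$$Y_{v+1}-Y_v\ge L\sum_{c:\ (c,v)\text{ is a mismatch}}w(c).\tag{5}$$
The root gives a mismatch at every time. Hence $Y_j\ge(1+Lj)w_0$ for $0\le j\le T$. It remains to prove
$$Y_{t+n}\ge(1+Ln)Y_t\qquad\text{for }0\le t\le T-n,\tag{6}$$
since the lemma then follows by iterating from $j=t\bmod n$.

Let $I=\{t,\dots,t+n-1\}$. Consider a track with $p\ge1$ lit cells before time $t$ and $q$ lit cells at times in $I$. A track has at most $n$ cells, so $p+q\le n$. Call a time in $I$ *dark* if this track has no lit cell then. There are $n-q$ dark times.

Pair each of the $p+q$ lit cells with each dark time.

- If the lit cell comes first, that cell and the dark time form a mismatch.
- If the dark time comes first, the track has an unlit cell at that time, because it began before $t$ and continues to the lit cell. This unlit cell and the time of the lit cell form a mismatch.

In both cases the mismatch $(c,v)$ has $c$ on the track and $v\in I$. Distinct pairs give distinct mismatches. Their number is
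$$(p+q)(n-q)=pn+q(n-p-q)\ge pn.$$

All cells of a track have equal weight, and the root gives $n$ mismatches in $I$. Summing (5) over $v\in I$ therefore gives $Y_{t+n}-Y_t\ge LnY_t$, which is (6). ∎

**Proof of the dimension claim in Theorem 3.** Fix an integer $\ell\ge1$, and put
$$T=\ell n,\qquad \Lambda=T+n,\qquad B=(1+Ln)^\ell-1,\qquad w_m=\frac{2\epsilon}{L}B^m.$$
Divide time into phases of length $\Lambda$. Phase $m\ge0$ runs the code of length $T$ with root weight $w_m$, and then plays zero for $n$ steps. Phases starting at time $H$ or later play zero throughout.

All phases use the same action coordinates. Let $x$ list the last $2\Lambda$ actions, initially zero, and let $F$ drop the oldest action and insert the newest. This map is 1-Lipschitz in each argument, and the dimensions depend only on $n$ and $\ell$.

Because of the idle steps, a chunk meets the active part of at most one phase $m$. If it meets none, it is zero. Otherwise, read the past bits of phase $m$ from $x$ by the rounding used above, and sample the layers that fall within the chunk. For $m=0$, use root bit $\sigma$.

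For $m\ge1$, the state contains all active actions of phase $m-1$; call this block $x^-$. Let $E$ be the finite set of values of this block when phase $m-1$ has root bit $0$. Use the root bit
$$\mathbf 1\{U<\operatorname{dist}(x^-,E)/w_m\},$$
with an independent uniform $U$. This defines $K^\sigma$. The demonstrators and the predictor are obtained from it as before.

By Lemma 4, a run of phase $m-1$ with root bit $1$ is at distance at least $Bw_{m-1}=w_m$ from $E$. By induction, every phase of demonstrator $\sigma$ has root bit $\sigma$, and $K^\sigma$ is its chunk law.

For $m\ge1$, changing $x^-$ by $\eta$ in norm changes the root bit with probability at most $\eta/w_m$. By Lemma 3, this moves the chunk law by at most $L\eta$. The other bits are read from disjoint coordinates, so (4) still holds. The predictor therefore has joint fit for both demonstrators.

Let $H>\Lambda$ and $m=\lfloor(H-1)/\Lambda\rfloor$. The state at time $H-1$ contains all of phase $m-1$, so the two supports are at least $w_m$ apart. Lemma 2 gives a gap of at least
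$$\frac\epsilon L\,B^{\lfloor(H-1)/\Lambda\rfloor}.$$
Finally, $B^{1/\Lambda}\to(1+Ln)^{1/n}$ as $\ell\to\infty$, so we may choose $\ell$ with $B^{1/\Lambda}\ge\theta$. ∎

### A.5 Lower Bound under Marginal Fit

**Proof of the lower bound in Theorem 4.** We hide the demonstrator's direction behind a one-time pad whose key is drawn one step earlier. Put
$$u_t=\epsilon(1+L)^t,\qquad \Delta_t=\sum_{j<t}u_j,\qquad R=(1+1/L)\Delta_H,$$
so that $u_t=\epsilon+L\Delta_t$. The state has coordinates $x_j,y_j$ for $0\le j<H$. Define the keys $\kappa_0=1$ and $\kappa_{j+1}=\operatorname{clip}(y_j/R,1)$.

At clock $t<H$, demonstrator $\sigma\in\{0,1\}$ adds $(-1)^\sigma\kappa_tu_t$ to $x_t$. It also adds $\pm R$ to $y_t$, with a fresh uniform sign. From time $H$ on it plays zero, and heads predicting those times output zero.

Head $0$ treats $y_t$ in the same way, and adds to $x_t$ the amount
$$L\kappa_t\sum_{j<t}\kappa_j\operatorname{clip}(x_j,u_j).$$
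This is $L$-Lipschitz in each $x_j$. Its Lipschitz constant in each $y_j$ is at most $L\Delta_t/R\le L$. It is therefore $L$-Lipschitz in $\ell_1$. Along a run of demonstrator $\sigma$ it equals $(-1)^\sigma\kappa_tL\Delta_t$, so the error is $\epsilon$.

For $i\ge1$ and $t+i<H$, the keys $\kappa_{t+i}$ and $\kappa_{t+i+1}$ are drawn at times $t$ or later. Given $s_t$, the two nonzero coordinates of $a_{t+i}$ are thus $\pm u_{t+i}$ and $\pm R$, with independent uniform signs. This law depends only on the clock, and we take it as head $i$. The predictor with these heads, sampled independently, has marginal fit for both demonstrators.

Compare states at time $t$ reached by the two demonstrators. If all their keys agree, their distance is $2\Delta_t$. Otherwise it is at least $2R\ge2\Delta_t$. Lemma 2 gives the lower bound $\sum_{t<H}\Delta_t=G^{\rm ch}_1$. ∎

### A.6 Proofs of the Propositions

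**Proof of Proposition 5.** (a) Each upper bound above shows that $\omega_t\le\Delta_t$. With rewards in $[0,1]$, step $t$ therefore contributes at most $\min(1,\Delta_t)$. For the lower bound, replace $r^\sigma$ in Lemma 2 by $\max(0,1+r^\sigma)$. The two losses at time $t$ then sum to at least $\min(1,2\Delta_t)$.

(b) The upper bounds are unaffected. For the lower bounds, take $m>N$ copies of the two-demonstrator environment. Add $M$ to the distance between states in different copies, and start in a uniformly random copy. Use the same predictor in every copy. In copy $j$, use the demonstrator and reward indexed by an independent uniform bit $\sigma_j$. The fit condition holds for every choice of these bits.

The demonstrations visit at most $N$ copies. Given the data, the bit of an unvisited copy is uniform and independent of the learner's trajectory. By the proof of Lemma 2, the expected gap there is at least $\sum_{t<H}\Delta_t$. In visited copies the gap is nonnegative. Some choice of bits therefore gives expected gap at least $(1-N/m)\sum_{t<H}\Delta_t$. Let $m\to\infty$. ∎

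**Proof of Proposition 6.** Use a scalar clocked environment with reward $-|x|$, and let $\xi$ be a uniform sign.

(a) The demonstrator plays independent uniform signs at times $0$ and $1$, and zero afterwards. The predictor outputs $(\xi,\xi,0,\dots)$ at clock $0$, $(\xi,0,\dots)$ at clock $1$, and zeros later. Its pathwise error is zero. For each $t\ge2$, the mean of $|x|$ is $1$ under the demonstrator and $2$ under $\mathrm{AC}(k)$. Earlier rewards agree, so the gap is $H-2$.

(b) The demonstrator plays $\xi$ at time $n$, plays $-\operatorname{clip}(x,1)$ at time $n+1$, and plays zero otherwise. At clocks up to $n$, the predictor ignores $x$ and outputs the law of the demonstrator's chunk. At clock $n+1$ it outputs $(-\operatorname{clip}(x,1),0,\dots)$, and later it outputs zeros. It is 1-Lipschitz, and its joint error is zero.

With delay $k\ge1$, the actions at times $n$ and $n+1$ are both sampled from clocks at most $n$, so they are independent uniform signs. For each $t\ge n+2$, the mean of $|x|$ is $1$ for the learner and $0$ for the demonstrator. Earlier rewards agree, so the gap is $H-n-2$. ∎
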